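# Variable Selection for the Partial Linear Single-Index Model with a Fixed Number of Knots on the Rank Scale

Claude

*Autonomous unpublished manuscript*

**Abstract** The fixed-knot theory of penalized spline estimation in single-index models assumes that the unknown link is exactly a spline. We show that this assumption can be removed by evaluating the spline at the rank of the index. We take a fixed number of bounded covariates and a nonconstant Lipschitz link. The index covariates have a density bounded above and below on a convex body, and a bounded conditional density given the linear covariates. For every number of knots above a finite threshold, which depends on the link and the design but not on the sample size, the population least squares criterion is minimized exactly at the true index. If the linear part is identifiable, a SCAD procedure built from such fits has the oracle property. For homoscedastic errors, its covariance can be brought arbitrarily close to the normal-error efficiency bound. We also prove a converse: a smooth finite-dimensional working model has the true index as a stationary point, for all links and all indices, only if it is a fixed space of functions of the rank.

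**Keywords** fixed-knot asymptotics; link violation; oracle property; rank estimation; SCAD penalty

**2000 MR Subject Classification** 62F12; 62G08

## 1 Introduction

The object of this paper is the partial linear single-index model

$$E(Y|X,Z)=X^\top\beta_0+\eta(Z^\top\gamma_0),\tag{1}$$

in which the link $\eta$ is unknown and some entries of $\beta_0$ and $\gamma_0$ vanish. [21] fitted $\eta$ by a penalized spline with a few knots, which turns (1) into a small nonlinear least squares problem. [18] added the SCAD penalty of [6], recommended five to ten knots at quantiles of the index, and obtained the oracle property. Both theories keep the number of knots fixed and treat $\eta$ as a member of the spline space. When it is not a member, the approximation error does not decrease with $n$, and any bias it causes eventually dominates the standard error.

There are three established ways to avoid such a bias.

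- **Let the smoothing vanish.** [2,9,12] use kernels with shrinking bandwidths, [17] uses a growing number of knots, and [10] uses a vanishing roughness penalty. These results need smoothness of the link and of the design.
- **Restrict the design.** By the theorem of Li and Duan [11], a linear fit recovers the direction, up to a scalar, when $E(Z|Z^\top\gamma_0)$ is affine. Recently [19] showed that a kernel method has the right stationary point at fixed bandwidths when the design is Gaussian.
- **Restrict the shape of the link.** The estimators of [1,3,8,13] need no smoothing parameter, but they require a monotone link.

We show that none of these is needed. Let $F_\gamma$ be the distribution function of $Z^\top\gamma$, and fit a spline in $F_\gamma(Z^\top\gamma)$, that is, in the rank of the index. The knots still lie at quantiles of the index, as in [18], but the curve between the knots now follows the quantiles too. The reason this helps is elementary. Two nearby half-spaces of equal probability differ only on thin wedges of equal mass, where $\eta$ is almost constant. Hence the inner product of the response with any smooth function of the rank has no first-order term in $\gamma-\gamma_0$, however poorly that function fits the link.

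Under the assumptions of Section 3, which are summarized in the abstract, we prove three results.

1. Finitely many knots identify the index exactly (Theorem 1). The link need not be monotone, and the design need not be elliptical or have a continuous density.
2. With a sufficiently large but fixed number of knots, the SCAD estimator of Section 2 has the oracle property in both parts of Model (1). Its efficiency loss under normal errors can be made arbitrarily small (Theorem 2).
3. Among smooth finite-dimensional least squares models, only those built on ranks are robust to the link (Theorem 3). In particular, ordinary splines of degree at least two are inconsistent for a generic link unless $E(Z|Z^\top\gamma_0)$ is affine.

The closest earlier work is that of Cavanagh and Sherman [3], who maximize the covariance between a function of the response and the rank of the index for a monotone link. This corresponds to an increasing linear function in place of our spline. The derivative of the rank and the use of $U$-processes come from [3,13,14]. The probability transform of the index was used with a shrinking bandwidth in [15], and a transform not depending on $\gamma$ was used with growing knots in [17]. To our knowledge, exact identification of the index of a nonmonotone link by a fixed spline space, the treatment of the linear part, and the converse are new.

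Section 2 describes the procedure and Section 3 gives its large sample theory. Section 4 proves the converse, Section 5 works out two examples, and Section 6 concludes.

## 2 Model and Method

### 2.1 Estimation and Selection on the Rank Scale

We observe independent copies $(y_i,x_i,z_i)$, $1\le i\le n$, of $(Y,X,Z)$, where

$$Y=X^\top\beta_0+\eta(Z^\top\gamma_0)+\varepsilon,\qquad X\in\mathbb R^p,\quad Z\in\mathbb R^d,\quad d\ge2.$$

Ranks are unaffected by scale, so we write $\gamma(\omega)=(1,\omega^\top)^\top$, $\gamma_0=\gamma(\omega_0)$ and $Z=(Z_1,Z_*^\top)^\top$. The parameter is $\theta=(\beta^\top,\omega^\top)^\top\in\mathcal B\times\Omega$, of dimension $s=p+d-1$.

Let $\mathcal S_K$ be the space of cubic splines on $[0,1]$ with $K$ equally spaced interior knots. Let $B$ be a basis of $\mathcal S_K$ that is orthonormal in $L^2[0,1]$. For $t\in\mathbb R^n$, let $R_i(t)$ be the rank of $t_i$ divided by $n$, with ties broken by observation number. For a response vector $w$, define

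$$\mathcal L(w,t)=\min_\alpha\Big[\frac1{2n}\sum_{i=1}^n\{w_i-\alpha^\top B(R_i(t))\}^2+\tau\alpha^\top D\alpha\Big],$$

where $D$ is a fixed positive semidefinite matrix and $\tau\ge0$.

The SCAD penalty $p_\lambda(u)$ is nondecreasing, equals $\lambda u$ on $[0,\lambda]$, and is a constant of order $\lambda^2$ on $[3.7\lambda,\infty)$. Write $P_\lambda(\omega)=\sum_jp_\lambda(|\omega_j|)$, and similarly for $\beta$. Let $t(\omega)$ be the vector of indices $z_i^\top\gamma(\omega)$. If there is no linear part, the estimator is obtained from one minimization:

$$\min_{\omega\in\Omega}\ \mathcal L(y,t(\omega))+P_\lambda(\omega).\tag{2}$$

### 2.2 Algorithm for the Full Model

Joint least squares in $\beta$ would be biased, because $X$ can be correlated with the approximation error of the spline. We therefore update $\beta$ by moving $X$ inside the rank. Fix a small constant $\kappa>0$, and let $\mathbf X$ have rows $x_i^\top$.

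*Start.* Let $j(i)$ label the nearest neighbour of $z_i$. Choose $\beta\in\mathcal B$ by least squares regression of $y_i-y_{j(i)}$ on $x_i-x_{j(i)}$, in the spirit of [20].

*Step A.* Given $\beta$, let $\omega$ minimize $\mathcal L(y-\mathbf X\beta,\ t(\omega))+P_\lambda(\omega)$ over $\Omega$.

*Step B.* Given $(\beta,\omega)$, replace $\beta$ by a minimizer over $\beta^+\in\mathcal B$ of

$$\mathcal L\big(t(\omega)+\kappa(y-\mathbf X\beta),\ \ t(\omega)+\kappa\mathbf X(\beta^+-\beta)\big)+P_\lambda(\beta^+).$$

Run $N$ cycles of Steps A and B without the SCAD penalty, and then $N$ cycles with it. At the true parameter, the response in Step B follows a single-index model with link $t+\kappa\eta(t)$ in which $X$ is irrelevant. This is why the truth is a fixed point of the population algorithm.

### 2.3 Practical Issues

The ranks are always a permutation of $1/n,\dots,1$. Hence

$$\mathcal L(w,t)=\frac{\|w\|^2}{2n}-\frac12c^\top G_n^{-1}c,\qquad c=\frac1n\sum_iw_iB(R_i(t)),\tag{3}$$

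where $G_n=n^{-1}\sum_iB(i/n)B(i/n)^\top+2\tau D$ does not depend on the parameters. One evaluation costs a sort and $O(n)$ further operations.

As a function of the index, $\mathcal L$ is piecewise constant. All minimizers below are global minimizers, up to a tolerance $n^{-2}$. The small jumps of $\mathcal L$ can leave tiny nonzero coefficients, so at the end we set to zero every coefficient of absolute value at most $n^{-1/2}$. The result is denoted by $\widehat\theta$.

## 3 Large Sample Theory and Oracle Properties

**Assumption 1.** $\mathcal B\times\Omega$ is compact and contains $\theta_0$ in its interior. The dimensions $p$ and $d$ are fixed.

**Assumption 2.** $Z$ is supported on a compact convex set with nonempty interior, on which its density lies between two positive constants. $X$ is bounded, $Z$ has a bounded conditional density given $X$, and $E\,\mathrm{Cov}(X|Z)$ is positive definite.

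**Assumption 3.** $\eta$ is Lipschitz and is not constant on the range of $Z^\top\gamma_0$. Also $E(\varepsilon|X,Z)=0$ and $E\varepsilon^2<\infty$.

Put $T=Z^\top\gamma_0$ and $V=(X^\top,Z_*^\top)^\top$. Let $F$, $f$ and $q$ be the distribution function, density and quantile function of $T$. Set

$$U=F(T),\qquad \mu(t)=E(V|T=t),\qquad \tilde V=V-\mu(T)=(\tilde X^\top,\tilde Z^\top)^\top.$$

For $\Delta\in\mathbb R^s$ let $T_\Delta=T+\Delta^\top V$, and define $F_\Delta$, $q_\Delta$ and $U_\Delta=F_\Delta(T_\Delta)$ accordingly. By Assumption 2, $(T,V)$ has a bounded density $\pi(t,v)$ with respect to $dt\,\nu(dv)$. Here $\nu$ is the finite measure given by the product of the law of $X$ and Lebesgue measure on a box. In particular, the densities of the $T_\Delta$ are uniformly bounded.

Let $\Pi$ be the orthogonal projection of $L^2[0,1]$ onto $\mathcal S_K$. For a function $\zeta$ with Lipschitz constant $L_\zeta$, put $h=\zeta\circ q$. Its rank spline fit is $g_\zeta=(\Pi h)\circ F$. "Locally uniformly" means uniformly over every deterministic sequence of neighbourhoods shrinking to zero.

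We use the following result of [14, Lemma 6 and Corollaries 4, 7 and 8].

**Lemma 1.** *Let $\{k_\Delta\}$ be a Euclidean (VC-type) class of kernels of fixed order with a square integrable envelope. Let $\mathbb U_nk$ be the $U$-statistic with kernel $k$, and $\widehat{\mathbb U}_nk$ its Hájek projection, including the mean. Then $\sup_\Delta|\mathbb U_nk_\Delta-Ek_\Delta|=O_p(n^{-1/2})$. If $E|k_\Delta-k_0|\to0$ as $\Delta\to0$, then $(\mathbb U_n-\widehat{\mathbb U}_n)(k_\Delta-k_0)=o_p(n^{-1})$ locally uniformly.*

Assumptions 1–3 are in force for the rest of this section. The next lemma contains the cancellation described in the introduction.

**Lemma 2.** *For Lipschitz $\zeta$, let*

$$\Lambda_\Delta(u)=E[\zeta(T)\{1(U_\Delta\le u)-1(U\le u)\}],\qquad \Psi_\zeta(\Delta)=E\,\mathrm{Var}\{\zeta(T)|T_\Delta\}.$$

*(a) $q_\Delta(u)$ and $U_\Delta$ are uniformly Lipschitz in $\Delta$, and $\sup_u|\Lambda_\Delta(u)|\le CL_\zeta\|\Delta\|^2$.*

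*(b) For almost every $u$, with $t=q(u)$, and for every $v$, as $\Delta\to0$,*

$$F_\Delta(t+\Delta^\top v)-u=f(t)\Delta^\top\{v-\mu(t)\}+o(\|\Delta\|),\qquad q_\Delta(u)-t=\Delta^\top\mu(t)+o(\|\Delta\|),$$

$$\Lambda_\Delta(u)=\tfrac12f(t)\zeta'(t)\,\Delta^\top\mathrm{Cov}(V|T=t)\Delta+o(\|\Delta\|^2).$$

*(c) $\Psi_\zeta$ is continuous, and $\Psi_\zeta(\Delta)=E\{\zeta'(T)\Delta^\top\tilde V\}^2+o(\|\Delta\|^2)$.*

*Proof.* (a) The Lipschitz claims follow from $|T_\Delta-T_{\Delta'}|\le C\|\Delta-\Delta'\|$ and the bound on the densities. The events $\{T_\Delta\le q_\Delta(u)\}$ and $\{T\le q(u)\}$ both have probability $u$. We may therefore replace $\zeta(T)$ by $\zeta(T)-\zeta(q(u))$ in $\Lambda_\Delta(u)$. The two events differ only where $|T-q(u)|\le C\|\Delta\|$. This set has probability $O(\|\Delta\|)$, and the integrand is at most $CL_\zeta\|\Delta\|$ on it.

(b) For almost every $u$, we have $f(t)>0$, the derivative $\zeta'(t)$ exists, and $t$ is a Lebesgue point of the $L^1(\nu)$-valued map $r\mapsto\pi(r,\cdot)$. At such a point,

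$$F_\Delta(t+l)-u=\int\!\!\int_t^{t+l-\Delta^\top v}\pi(r,v)\,dr\,\nu(dv)=f(t)\{l-\Delta^\top\mu(t)\}+o(|l|+\|\Delta\|).$$

This gives the first formula. For $l=q_\Delta(u)-t=O(\|\Delta\|)$ the left side is zero, which gives the second. With this $l$,

$$\begin{aligned}\Lambda_\Delta(u)&=\int\!\!\int_t^{t+l-\Delta^\top v}\{\zeta(r)-\zeta(t)\}\pi(r,v)\,dr\,\nu(dv)\\&=\tfrac12\zeta'(t)\int(l-\Delta^\top v)^2\pi(t,v)\,\nu(dv)+o(\|\Delta\|^2),\end{aligned}$$

and the third follows.

(c) The pair $(T_\Delta,V)$ has density $\pi(t-\Delta^\top v,v)$. Translation is continuous in $L^1$, so its law is continuous in $\Delta$ in total variation. Now

$$\Psi_\zeta(\Delta)=\inf_\phi E\{\zeta(T_\Delta-\Delta^\top V)-\zeta(T_\Delta)-\phi(T_\Delta)\}^2,$$

and it suffices to take $|\phi|\le CL_\zeta\|\Delta\|$. Continuity follows. The integrand is $O(\|\Delta\|^2)$, so replacing $(T_\Delta,V)$ by $(T,V)$ changes the infimum by $o(\|\Delta\|^2)$. Finally, $\zeta(T-\Delta^\top V)-\zeta(T)=-\zeta'(T)\Delta^\top V+o(\|\Delta\|)$ in $L^2$, by dominated convergence. □

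For absolutely continuous $b$ we have $b(U)=b(1)-\int_0^1b'(u)1(U\le u)\,du$. Therefore

$$E[\zeta(T)\{b(U_\Delta)-b(U)\}]=-\int_0^1b'(u)\Lambda_\Delta(u)\,du.\tag{4}$$

The derivative of $h=\zeta\circ q$ is typically unbounded, since $f$ vanishes at the ends of its support. Convexity of the support of $Z$ controls this.

**Lemma 3.** *Let $\zeta$ be Lipschitz and $e_K(\zeta)=\int_0^1|(h-\Pi h)'|$. Then $|g_\zeta'|\le CL_\zeta$ almost everywhere and $e_K(\zeta)\le CL_\zeta$, with $C$ free of $K$. As $K\to\infty$, $g_\zeta'(T)\to\zeta'(T)$ almost surely and $e_K(\zeta)\to0$.*

*Proof.* The support of $(T,Z_*)$ is convex. It contains the cone whose base is its section at level $t$ and whose apex is any of its points at level $t'$. The volume of this cone is $|t'-t|/d$ times that of the section. Hence $|F(t')-F(t)|\ge cf(t)|t'-t|$, and

$$|h(u')-h(u)|\le CL_\zeta|u'-u|/f(q(u)).\tag{5}$$

The density $f$ is bounded below on compact subsets of the interior of its support. So $q$ and $h$ are absolutely continuous, and $\int_0^1du/f(q(u))$ is the length of the range of $T$, which is finite.

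Put $k=K+1$. The B-spline Gram matrix, multiplied by $k$, is banded and has eigenvalues bounded above and below. The entries of its inverse therefore decay exponentially away from the diagonal [4]. Derivatives of B-splines are $O(k)$, so the kernel $\Pi(u,u')$ of the projection satisfies

$$|\partial_u\Pi(u,u')|\le Ck^2e^{-ck|u-u'|}.$$

Since $\Pi$ reproduces constants,

$$(\Pi h)'(u)=\int_0^1\partial_u\Pi(u,u')\{h(u')-h(u)\}\,du'.$$

By (5), $|(\Pi h)'(u)|\le CL_\zeta/f(q(u))$. Since $\Pi$ also reproduces linear functions, the same formula gives $(\Pi h)'(u)\to h'(u)$ wherever $h$ is differentiable. The claims follow from dominated convergence and $g_\zeta'=\{(\Pi h)'\circ F\}f$. □

Define the population criterion

$$\rho_\zeta(\Delta)=\min_{b\in\mathcal S_K}E\{\zeta(T)-b(U_\Delta)\}^2.$$

**Theorem 1.** *Under Assumptions 1–3, there are $c>0$ and $K_0<\infty$ such that, for every $K\ge K_0$ and every $\omega\in\Omega$,*

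$$\rho_\eta\big((0,\omega-\omega_0)\big)-\rho_\eta(0)\ge c\|\omega-\omega_0\|^2.$$

*For a given design, $\omega_0$, $\Omega$ and $M<\infty$, the same $c$ and $K_0$ serve all links with $|\eta'|\le M$, $|\eta''|\le M$ and $\mathrm{Var}\,\eta(T)\ge1/M$.*

*Proof.* For Lipschitz $\zeta$, let $h_\Delta(u)=E\{\zeta(T)|U_\Delta=u\}$ and $r=h-\Pi h$. Each $U_\Delta$ is uniform on $[0,1]$, so

$$\rho_\zeta(\Delta)=\Psi_\zeta(\Delta)+\|(I-\Pi)h_\Delta\|^2\ge\Psi_\zeta(\Delta)+\|r\|^2+2\langle r,h_\Delta-h\rangle.$$

Here $\|r\|^2=\rho_\zeta(0)$. Apply (4) with $b=r$, and then Lemma 2(a). This gives, for all $\Delta$ and $K$,

$$\rho_\zeta(\Delta)-\rho_\zeta(0)\ge\Psi_\zeta(\Delta)-CL_\zeta e_K(\zeta)\|\Delta\|^2.\tag{6}$$

Take $\zeta=\eta$ and $\Delta=(0,\omega-\omega_0)\ne0$. The pair $(T,T_\Delta)$ has a density that is positive inside a planar convex body. If $\eta(T)$ were a function of $T_\Delta$, then $\eta$ would be constant across every open rectangle in that body, and hence on the whole range of $T$. So $\Psi_\eta(\Delta)>0$.

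The matrix $E\{\eta'(T)^2\tilde Z\tilde Z^\top\}$ is positive definite, because $Z_*$ has a conditional density given $T$ and $P\{\eta'(T)\ne0\}>0$. Lemma 2(c) and compactness now give $\Psi_\eta(\Delta)\ge2c\|\Delta\|^2$ for all $\omega\in\Omega$. Since $e_K(\eta)\to0$, the first claim follows from (6).

As functions of the link, $e_K$ and $\Psi^{1/2}(\Delta)/\|\Delta\|$ are seminorms. They are bounded by $C$ times the Lipschitz seminorm on the range of $T$, uniformly in $K$ and $\Delta$. By the Arzelà–Ascoli theorem, the stated class is relatively compact in that seminorm, and its closure contains no constant. So both the choice of $c$ and the convergence $e_K\to0$ are uniform over the class. □

In (6) the approximation error multiplies $\|\Delta\|^2$. It can change the curvature of the criterion, but once it is small it cannot move the minimum. We now obtain the sample version of this fact.

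**Lemma 4.** *Fix $K$ and a Lipschitz $\zeta$, and let $\tau\to0$. Let $Q_n(a,\Delta)$ be the value of $\mathcal L$ for the responses $\zeta(T_i)+a^\top V_i+\varepsilon_i$ and the indices $T_i+\Delta^\top V_i$. Then $Q_n$ converges in probability, uniformly on bounded sets, to a continuous function $Q$ with $2Q(0,\Delta)=\rho_\zeta(\Delta)+E\varepsilon^2$. Locally uniformly in $(a,\Delta)$,*

$$\begin{aligned}Q_n(a,\Delta)-Q_n(a,0)={}&\tfrac12\Delta^\top E(g_\zeta'\zeta'\tilde V\tilde V^\top)\Delta-\Delta^\top E(g_\zeta'\tilde V\tilde V^\top)a\\&-\Delta^\top\frac1n\sum_i\varepsilon_ig_\zeta'(T_i)\tilde V_i+o_p(\|\Delta\|^2+\|a\|^2+n^{-1}),\end{aligned}\tag{7}$$

*where derivatives inside expectations are evaluated at $T$.*

*Proof.* Constants may now depend on $K$ and $\zeta$. Let $b\in\mathcal S_K$, so that $b''$ is Lipschitz, and put $g=b\circ F$. Let $w$ be either $\zeta(T)+\varepsilon$ or a coordinate of $V$. We expand

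$$L_n(\Delta)=n^{-1}\sum_iw_ib(R_i),$$

where $R_i$ is the normalized rank of $T_i+\Delta^\top V_i$.

*Ties.* Given the $V_i$, the $T_i$ have a joint density. Almost surely, therefore, no $\Delta\in\mathbb R^s$ satisfies $s+1$ tie equations whose pairs form a forest. So at most $2s$ observations are tied at any $\Delta$. Replacing $R_i$ by the empirical distribution function at the $i$th index changes $L_n$ by $O(n^{-2}\max_i|w_i|)=o_p(n^{-1})$.

*Reduction to an average.* For observations $o$ and $o'$, put

$$I_\Delta(o,o')=1\{T_\Delta(o')\le T_\Delta(o)\}-U_\Delta(o).$$

Half-spaces form a VC class, so $\sup_{\Delta,i}|R_i-U_\Delta(O_i)|=O_p(n^{-1/2})$. By Taylor's formula, $L_n(\Delta)$ equals, up to a uniform $o_p(n^{-1})$, the $V$-statistic with kernel

$$k_\Delta(o_1,o_2,o_3)=w_1\big[b(u)+b'(u)I_\Delta(o_1,o_2)+\tfrac12b''(u)I_\Delta(o_1,o_2)I_\Delta(o_1,o_3)\big],$$

where $u=U_\Delta(o_1)$.

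Apart from the factor $w_1$, these kernels are sums of products of half-space indicators and bounded functions that are Lipschitz in $\Delta$. For bounded $\Delta$ they form a Euclidean class with envelope $C|w_1|$, and they are $L^1$-continuous in $\Delta$. The same holds when some arguments are identified.

Up to $O_p(n^{-2})$, the difference between the $V$-statistic and the $U$-statistic is $n^{-1}$ times a fixed linear combination of $U$-statistics. By Lemma 1 these converge uniformly to continuous limits, so the difference contributes $o_p(n^{-1})$ to local increments. Note that $I_\Delta(o,\cdot)$ has mean zero. Lemma 1 then gives, locally uniformly,

$$L_n(\Delta)-L_n(0)=\mathbb P_n(\psi_\Delta-\psi_0)+o_p(n^{-1}),$$

where $\mathbb P_n$ is the empirical measure and

$$\psi_\Delta(o)=w(o)b(U_\Delta(o))+E\{w(O)b'(U_\Delta(O))I_\Delta(O,o)\},\qquad E\psi_\Delta=E\{wb(U_\Delta)\}.$$

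*The empirical term.* Since $E(w|T,V)$ and the densities are bounded, $|\psi_\Delta-\psi_{\Delta'}|\le C(1+|w|)\|\Delta-\Delta'\|$. The bracketing inequality [16, Corollary 19.35] yields

$$E\sup_{\|\Delta\|\le\delta}|(\mathbb P_n-E)(\psi_\Delta-\psi_0)|\le C\delta n^{-1/2}.$$

Summing over dyadic shells, we get for every $M>0$

$$E\sup_{Mn^{-1/2}\le\|\Delta\|\le1}\frac{|(\mathbb P_n-E)(\psi_\Delta-\psi_0)|}{\|\Delta\|^2}\le\frac CM.\tag{8}$$

In particular, the empirical term is $O_p(\|\Delta\|^2+n^{-1})$. For $w=V_j$, Lemma 2(b) and dominated convergence now give

$$L_n(\Delta)-L_n(0)=\Delta^\top E(g'\tilde V\tilde V_j)+o(\|\Delta\|)+O_p(\|\Delta\|^2+n^{-1}).\tag{9}$$

Next let $w=\zeta(T)+\varepsilon$. We differentiate $\psi_\Delta(o)$ at $\Delta=0$, for an observation with covariates $(t,v)$ at which Lemma 2(b) applies. The first term of $\psi_\Delta$ has derivative $w(o)g'(t)\{v-\mu(t)\}$. The second term is

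$$E\big[\zeta(T)b'(U_\Delta)\{1(T_\Delta\ge t+\Delta^\top v)-U_\Delta\}\big].$$

The variation of $U_\Delta$ contributes the expectation of a function of $T$ times $\tilde V$, which is zero. The indicator changes only where $|T-t|\le C\|\Delta\|$. Its variation therefore contributes

$$-\zeta(t)b'(F(t))\{F_\Delta(t+\Delta^\top v)-F(t)\}+O(\|\Delta\|^2).$$

Thus $\psi_\Delta$ is almost surely differentiable at zero, with derivative $\dot\psi=\varepsilon g'(T)\tilde V$.

By [16, Lemma 19.31], $(\mathbb P_n-E)(\psi_\Delta-\psi_0-\Delta^\top\dot\psi)=o_p(n^{-1})$ uniformly on $\|\Delta\|\le Mn^{-1/2}$. Outside this ball we use (8), which also holds for the linear term, and let $M\to\infty$. The mean $E(\psi_\Delta-\psi_0)$ is given by (4) and Lemma 2. Altogether,

$$L_n(\Delta)-L_n(0)=\Delta^\top\mathbb P_n(\varepsilon g'\tilde V)-\tfrac12\Delta^\top E(g'\zeta'\tilde V\tilde V^\top)\Delta+o_p(\|\Delta\|^2+n^{-1}).\tag{10}$$

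*Profiling.* Let $c(a,\Delta)$ be the vector in (3). It converges uniformly on bounded sets to $E[\{\zeta(T)+a^\top V\}B(U_\Delta)]$, and $G_n\to I$. This proves the first claim. Further,

$$Q_n(a,\Delta)-Q_n(a,0)=-\{c(a,\Delta)-c(a,0)\}^\top G_n^{-1}\,\frac{c(a,\Delta)+c(a,0)}2.$$

By (9) and (10), the first factor is $O_p(\|\Delta\|^2+\|a\|^2+n^{-1})$. The remaining factor equals $\int hB+o_p(1)$. So (7) follows from (9) and (10) with $b=\Pi h$. □

To state the main result, put $\zeta(t)=t+\kappa\eta(t)$ and

$$W=\begin{pmatrix}\tilde X\\ \eta'(T)\tilde Z\end{pmatrix},\qquad \Xi=\begin{pmatrix}g_\zeta'(T)\tilde X\\ g_\eta'(T)\tilde Z\end{pmatrix}.$$

The subscript 1 selects the coordinates at which $\theta_0$ is nonzero, and the subscript 2 selects the others.

**Theorem 2.** *Under Assumptions 1–3, there are $K_0<\infty$ and $\kappa_0>0$, not depending on $n$, with the following property. Fix $K\ge K_0$ and $0<\kappa\le\kappa_0$. If $\tau\to0$, $\lambda\to0$, $\sqrt n\lambda\to\infty$ and $N/\log n\to\infty$, then:*

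*(a) $P(\widehat\theta_2=0)\to1$.*

*(b) $\sqrt n(\widehat\theta_1-\theta_{10})\to_dN(0,\Sigma)$, where*

$$\Sigma=\{E(\Xi_1W_1^\top)\}^{-1}E(\varepsilon^2\Xi_1\Xi_1^\top)\{E(W_1\Xi_1^\top)\}^{-1}.$$

*(c) If $E(\varepsilon^2|X,Z)=\sigma^2$, then $\Sigma\to\sigma^2\{E(W_1W_1^\top)\}^{-1}$ as $K\to\infty$ and $\kappa\to0$.*

*When $p=0$, these conclusions hold for the single minimization (2), and $\kappa$ and $N$ play no role.*

*Proof.* Write

$$e=\theta-\theta_0,\quad S=\mathbb P_n(\varepsilon\Xi),\quad J=E(\Xi W^\top),\quad \mathcal I=E(WW^\top),\quad H=E(g_\zeta'\zeta'\tilde X\tilde X^\top).$$

The subscripts $\beta$ and $\omega$ denote blocks.

*Choice of constants.* Suppose $u_\beta^\top\tilde X+\eta'(T)u_\omega^\top\tilde Z=0$ almost surely. Then $u_\beta^\top X$ is a function of $Z$, so $u_\beta=0$. It follows that $u_\omega=0$, as in the proof of Theorem 1. Thus $\mathcal I$ is positive definite.

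By Lemma 3, $\Xi\to W$ in $L^2$ as $K\to\infty$ and $\kappa\to0$. This proves (c), and shows that $J\to\mathcal I$ and $H\to\mathcal I_{\beta\beta}$. Consequently

$$\Gamma:=I-H^{-1}(J_{\beta\beta}-J_{\beta\omega}J_{\omega\omega}^{-1}J_{\omega\beta})\ \longrightarrow\ \mathcal I_{\beta\beta}^{-1}\mathcal I_{\beta\omega}\mathcal I_{\omega\omega}^{-1}\mathcal I_{\omega\beta}.$$

The limit has operator norm less than one for the norm $(u^\top\mathcal I_{\beta\beta}u)^{1/2}$. Choose $K_0$ and $\kappa_0$ so that:

- Theorem 1 applies;
- the symmetric matrices $H$ and $J_{\omega\omega}$ are positive definite, and $J$ is invertible;
- $\Gamma$ is a contraction in this norm;
- the last two properties also hold for the matrices formed from the active coordinates only.

We also need identification in Step B. If $\kappa L_\eta\le1/2$, then $|\zeta(t)-\zeta(t')|\ge|t-t'|/2$, so $\Psi_\zeta\ge\Psi_{\mathrm{id}}/4$. By Lemma 2(c), $\Psi_{\mathrm{id}}((\delta,0))\ge c\|\delta\|^2$ for $\|\delta\|\le\delta_0$, say. Moreover $e_K(\zeta)\le e_K(\mathrm{id})+\kappa e_K(\eta)$. Decrease $\kappa_0$ so that $\kappa_0L_\eta\le1/2$ and $\kappa_0\,\mathrm{diam}(\mathcal B)\le\delta_0$, and increase $K_0$ if necessary. Then (6) shows that $\beta^+\mapsto\rho_\zeta((\kappa(\beta^+-\beta_0),0))$ is uniquely minimized on $\mathcal B$ at $\beta_0$.

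*The starting value.* We use two standard facts about nearest neighbours [7, Chapter 6]. A point is the nearest neighbour of a bounded number of others, and $E|\phi(z_1)-\phi(z_{j(1)})|\to0$ for every integrable $\phi$.

By the second fact, the mean of $n^{-1}\sum_i(x_i-x_{j(i)})(x_i-x_{j(i)})^\top$ tends to $2E\,\mathrm{Cov}(X|Z)$. By the first fact and the Efron–Stein inequality, its entries have variance $O(n^{-1})$. In the cross product with the response, the differences of $\eta$ tend to zero in mean, and the error term has mean zero and variance $O(n^{-1})$. So the starting value is consistent.

*Unpenalized cycles.* Step A is the setting of Lemma 4 with link $\eta$ and

$$a=(-e_\beta,0),\qquad\Delta=(0,e_\omega).$$

Step B is that setting with link $\zeta$, error $\kappa\varepsilon$, and

$$a=(-\kappa e_\beta,\ e_\omega),\qquad\Delta=(\kappa(e_\beta^+-e_\beta),\ e_\omega).$$

By uniform convergence and the two identification statements, the output of each step is consistent, locally uniformly in its input error. By (7), each criterion is then a strictly convex quadratic in the variable being updated, plus the remainder shown there. Comparing the output with the minimizer of this quadratic gives

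$$\begin{aligned}J_{\omega\omega}e_\omega&=S_\omega-J_{\omega\beta}e_\beta+o_p(\|e_\beta\|+n^{-1/2}),\\ H(e_\beta^+-e_\beta)&=S_\beta-J_{\beta\beta}e_\beta-J_{\beta\omega}e_\omega+o_p(\|e_\beta\|+n^{-1/2}),\end{aligned}\tag{11}$$

locally uniformly in $e_\beta$. In the second line we used $\zeta'-1=\kappa\eta'$ and divided by $\kappa$.

Without remainders, (11) is an affine recursion with linear part $\Gamma$ and fixed point $e^*=J^{-1}S=O_p(n^{-1/2})$. Let $r<1$ be the norm of $\Gamma$, and let $\epsilon>0$ be small. There is $\delta>0$ such that, for large $n$ and with probability at least $1-\epsilon$,

$$\|e_\beta^+-e_\beta^*\|\le(r+\epsilon)\|e_\beta-e_\beta^*\|+\epsilon(\|e_\beta^*\|+n^{-1/2})$$

holds simultaneously for all $\|e_\beta\|\le\delta$, in the norm chosen above. The start is consistent, so the iterates stay in this ball. Since $N/\log n\to\infty$ and $\epsilon$ is arbitrary, the first $N$ cycles end at $e=e^*+o_p(n^{-1/2})$.

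*Penalized cycles.* Fix $M$, and consider either step, uniformly over inputs within $Mn^{-1/2}$ of the truth. The penalty is $O(\lambda^2)$, so the output is consistent. Its active coordinates thus lie where SCAD is flat, with probability tending to one.

Let $\bar e$ be the error of the output. Comparison with the true value, using (7), gives

$$c\|\bar e\|^2+\sum_{j\ \mathrm{inactive}}p_\lambda(|\bar e_j|)\le O_p(n^{-1}).$$

Hence $\|\bar e\|=O_p(n^{-1/2})=o_p(\lambda)$, and each penalty in the sum equals $\lambda|\bar e_j|$. It follows that

$$\bar e_2=O_p\{(n\lambda)^{-1}\}=o_p(n^{-1/2}).$$

Now compare the output with the minimizer of the quadratic over the active coordinates. That point has no larger penalty. So $\bar e_1$ satisfies the active rows of (11), with $\bar e_2$ set to zero, up to $o_p(n^{-1/2})$.

After one penalized cycle the inactive inputs are negligible too, and the recursion is (11) restricted to the active coordinates. This is a contraction whose starting point and forcing term are $O_p(n^{-1/2})$, with bounds not involving $M$. For large $M$, all iterates therefore remain within $Mn^{-1/2}$ of the truth with probability close to one. The preceding contraction argument gives

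$$e_2=o_p(n^{-1/2}),\qquad e_1=\{E(\Xi_1W_1^\top)\}^{-1}S_1+o_p(n^{-1/2}).$$

The final rounding yields (a), and the central limit theorem yields (b). When $p=0$, only the argument for one penalized Step A is needed. □

Apart from the normalization of $\gamma$, the limit in (c) is the covariance of the kernel profile estimator in [12]. It is the semiparametric bound under normal errors when the zero coefficients are known [2]. The residual $\eta-g_\eta$ does not enter $\Sigma$ as extra noise: the spline only determines the weights in $\Xi$. Also, $\tau$ may tend to zero at any rate, whereas [18,21] require $\sqrt n\tau\to0$.

## 4 Necessity of the Rank Scale

Let $p=0$. Write $T_\omega=Z^\top\gamma(\omega)$, with distribution function $F_\omega$ and quantile function $q_\omega$.

A *working model* is a continuously differentiable map $(\omega,t)\mapsto A(\omega,t)\in\mathbb R^k$, for $\omega$ in an open convex set $\mathcal O$, such that $E\{A(\omega,T_\omega)A(\omega,T_\omega)^\top\}$ is nonsingular. This allows any smooth basis and any smooth rule for moving the knots. Its risk is

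$$\mathcal R(\omega)=\min_\alpha E\{\eta(T_{\omega_0})-\alpha^\top A(\omega,T_\omega)\}^2.$$

We call the model *link-robust at $\omega_0$* if $\nabla\mathcal R(\omega_0)=0$ for every Lipschitz $\eta$.

Stationarity is necessary for consistency. If $\nabla\mathcal R(\omega_0)\ne0$, a nearby point has smaller risk. By the uniform law of large numbers, the global least squares minimizer then stays outside a neighbourhood of $\omega_0$ with probability tending to one. Penalties with $\tau,\lambda\to0$ do not change this.

**Theorem 3.** *Let $Z$ satisfy Assumption 2.*

*(a) A working model is link-robust at every point of $\mathcal O$ if and only if there is a space $\mathcal S\subset L^2[0,1]$, not depending on $\omega$, such that the components of $A(\omega,\cdot)$ span $\{b\circ F_\omega:b\in\mathcal S\}$ on the range of $T_\omega$ for every $\omega\in\mathcal O$.*

*(b) If the model is not link-robust at $\omega_0$, then $\nabla\mathcal R(\omega_0)\ne0$ for an open dense set of links in $C^2$ on the range of $T_{\omega_0}$.*

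*(c) Let $A$ be the truncated power basis of degree $m\ge2$, with distinct interior knots that are continuously differentiable in $\omega$. If it is link-robust at $\omega_0$, then $E(Z|T_{\omega_0})$ is affine in $T_{\omega_0}$.*

*Proof.* Let $T=T_{\omega_0}$, and decompose $\eta=\alpha^\top A(\omega_0,\cdot)+r$ with $r(T)$ orthogonal to $A(\omega_0,T)$. Differentiating at the optimal $\alpha$ gives

$$\partial_j\mathcal R(\omega_0)=-2E\{r(T)\,\alpha^\top\mathcal D_jA(\omega_0,T)\},\qquad\mathcal D_j=\partial_{\omega_j}+\mu_j(t)\partial_t.\tag{12}$$

This is a continuous quadratic form in $\eta\in L^2(F)$. If it is nonzero, it is nonzero on the dense subspace $C^2$, where its zero set is closed and has empty interior. This proves (b).

The vector $\alpha$ and the residual $r$ can be chosen separately. Hence link-robustness at $\omega_0$ is equivalent to

$$\mathcal D_jA=C_j(\omega_0)A\quad\text{almost everywhere on the range of }T,\ \text{for all }j,\tag{13}$$

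for some matrices $C_j(\omega_0)$.

Suppose that (13) holds throughout $\mathcal O$. The $C_j$ are regression coefficients of locally bounded functions on a basis whose Gram matrix is continuous and nonsingular, so they are locally bounded. Put $\bar A(\omega)=A(\omega,q_\omega(\cdot))$. Apply Lemma 2(a,b) with $\omega$ as the base point. By dominated convergence, $\bar A$ is locally Lipschitz and differentiable as a map into $L^2[0,1]^k$, with

$$\partial_j\bar A=(\mathcal D_jA)\circ q_\omega=C_j\bar A.$$

Let $\mathcal S$ be the span of $\bar A(\omega^*)$ for one point $\omega^*$. Along a segment starting at $\omega^*$, the part $\xi$ of $\bar A$ orthogonal to $\mathcal S$ satisfies $\|\xi'\|\le C\|\xi\|$ and starts at zero. By Gronwall's inequality it vanishes. All the spans have dimension $k$, so they all equal $\mathcal S$.

Conversely, suppose that such an $\mathcal S$ exists. It is spanned by $A(\omega_0,q_{\omega_0}(\cdot))$, so it consists of absolutely continuous functions. For an orthonormal basis $(b_l)$ of $\mathcal S$,

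$$\mathcal R(\omega)=E\eta(T)^2-\sum_l\big[E\{\eta(T)b_l(F_\omega(T_\omega))\}\big]^2.$$

By (4) and Lemma 2(a), $\mathcal R(\omega)-\mathcal R(\omega_0)=O(\|\omega-\omega_0\|^2)$. This proves (a).

For (c), apply (13) to the components $t$ and $t^m$. Both $\mu_j$ and $t^{m-1}\mu_j$ are then splines of degree $m$ with the given knots. Thus $\mu_j$ has degree at most one between knots, and it is continuously differentiable because $m\ge2$. So every $\mu_j$ is affine, and so is $E(Z_1|T)=T-\omega_0^\top\mu(T)$. □

The condition in (c) holds in all directions only for elliptical designs [5]. For those designs the $F_\omega$ belong to one location-scale family, so the affine functions of the index already form a fixed space of functions of its rank. The stationarity behind the least squares case of the Li–Duan theorem is thus an instance of Theorem 3(a).

## 5 Examples

**Example 1.** In the first simulation design of [18], $Z$ is uniform on $[0,1]^8$ and, in our normalization, $T=Z_1+3Z_2+1.5Z_3+0.5Z_4$. Given $T=t<1/2$, the four summands are exchangeable, so $E(Z_2|T=t)=t/12$. If this regression were affine, we would have $EZ_2=ET/12=1/4$, which is false.

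By Theorem 3, ordinary cubic splines with fixed knots, or with knots at population quantiles, are inconsistent in this design for an open dense set of links, even without a linear part. Theorem 2 applies to the same design for every nonconstant Lipschitz link.

**Example 2.** Let $p=0$, let $Z$ be uniform on $\{0\le z_1\le1,\ z_1^2\le z_2\le2\}$, and let $\omega_0=0$. Then $Z_2$ is irrelevant and $\mu(t)=1+t^2/2$. Take ordinary cubic splines with any fixed set of interior knots. Let $r$ be the residual of $t^4$ after projection onto them in $L^2(F)$, and put

$$\eta(t)=t+t^3+\epsilon r(t).$$

For small $\epsilon\ne0$ this link is strictly increasing, twice continuously differentiable, and as close to a cubic polynomial as we like. By (12),

$$\mathcal R'(0)=-2\epsilon E\{r(T)(1+3T^2)(1+T^2/2)\}=-3\epsilon E\,r(T)^2\ne0.$$

For any $\tau,\lambda\to0$, the global SCAD minimizer based on this spline selects $Z_2$ with probability tending to one. Under the conditions of Theorem 2, the rank version (2) removes $Z_2$ with probability tending to one.

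## 6 Conclusion

Under Assumptions 1–3, a fixed number of knots suffices for root-$n$ estimation and oracle selection with an unknown link, provided that the spline is a function of the rank of the index. Among smooth finite-dimensional least squares models, no other construction keeps the true index stationary for all links and indices.

The threshold $K_0$ has to depend on the link, because for each $K$ there are nonconstant Lipschitz links with $\eta\circ q$ orthogonal to $\mathcal S_K$. Our results concern global minimizers of a nonconvex criterion, and we have not analyzed a particular solver or carried out simulations. The choice of $K$ from data, standard errors, growing dimension and longitudinal responses remain to be studied.

## References

[1] Balabdaoui, F., Groeneboom, P., Hendrickx, K. Score estimation in the monotone single-index model. *Scandinavian Journal of Statistics*, 46: 517–544 (2019)

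[2] Carroll, R.J., Fan, J., Gijbels, I., Wand, M.P. Generalized partially linear single-index models. *Journal of the American Statistical Association*, 92: 477–489 (1997)

[3] Cavanagh, C., Sherman, R.P. Rank estimators for monotonic index models. *Journal of Econometrics*, 84: 351–381 (1998)

[4] Demko, S. Inverses of band matrices and local convergence of spline projections. *SIAM Journal on Numerical Analysis*, 14: 616–619 (1977)

[5] Eaton, M.L. A characterization of spherical distributions. *Journal of Multivariate Analysis*, 20: 272–276 (1986)

[6] Fan, J., Li, R. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96: 1348–1360 (2001)

[7] Györfi, L., Kohler, M., Krzyżak, A., Walk, H. A Distribution-Free Theory of Nonparametric Regression. Springer, New York, 2002

[8] Han, A.K. Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. *Journal of Econometrics*, 35: 303–316 (1987)

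[9] Ichimura, H. Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics*, 58: 71–120 (1993)

[10] Kuchibhotla, A.K., Patra, R.K. Efficient estimation in single index models through smoothing splines. *Bernoulli*, 26: 1587–1618 (2020)

[11] Li, K.C., Duan, N. Regression analysis under link violation. *The Annals of Statistics*, 17: 1009–1052 (1989)

[12] Liang, H., Liu, X., Li, R., Tsai, C. Estimation and testing for partially linear single-index models. *The Annals of Statistics*, 38: 3811–3836 (2010)

[13] Sherman, R.P. The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 61: 123–137 (1993)

[14] Sherman, R.P. Maximal inequalities for degenerate U-processes with applications to optimization estimators. *The Annals of Statistics*, 22: 439–459 (1994)

[15] Stute, W., Zhu, L.X. Nonparametric checks for single-index models. *The Annals of Statistics*, 33: 1048–1083 (2005)

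[16] van der Vaart, A.W. Asymptotic Statistics. Cambridge University Press, Cambridge, 1998

[17] Wang, L., Yang, L. Spline estimation of single-index models. *Statistica Sinica*, 19: 765–783 (2009)

[18] Wang, W., Zhu, Z.Y. Variable selection for the partial linear single-index model. *Acta Mathematicae Applicatae Sinica, English Series*, 33: 373–388 (2017)

[19] Xu, J., Jia, Y., Chen, Y., Chen, X. Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384 (2026)

[20] Yatchew, A. An elementary estimator of the partial linear model. *Economics Letters*, 57: 135–143 (1997)

[21] Yu, Y., Ruppert, D. Penalized spline estimation for partially linear single-index models. *Journal of the American Statistical Association*, 97: 1042–1054 (2002)
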